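# Collision Entropy Is Asymptotically Optimal for Selecting Balanced Views in High-Privacy Over-the-Air Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge devices observe a common target and send features over a Gaussian multiple-access channel to a server that classifies it. The channel noise provides feature differential privacy, and only $n$ devices may transmit on average. We ask which devices should transmit and what they should send.

Consider $L$ equally likely classes and conditionally independent views that are *balanced*: at each confidence level, all pairs of classes are equally confusable. We find the threshold for attaining error $\eta$, with its sharp constant, as $\eta\to0$ and $\mu^2\log(L/\eta)\to0$, where $\mu$ is the largest Gaussian privacy parameter. The result is uniform in $L$, in $n$ and in the number of devices. An optimal scheme thresholds the *collision entropy* of each local posterior and sends that posterior, centered and rescaled. The converse covers all amplitude-limited encoders, all classifiers, and all selection rules based on confidence scores. Thresholds on Shannon entropy and min-entropy can need $\Omega(\sqrt L/\log L)$ and $\Omega(L)$ times as many transmissions.

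Without balance, and for views that are independent only given a finite latent state, thresholding a quadratic form of the posterior is optimal among local schemes up to an additive $n\mu^2/2$ in accuracy.

## I. Introduction

In over-the-air collaborative inference, devices transmit simultaneously and the channel pools their features. Noise in the pooled signal hides each device's contribution. Since views differ in quality and transmissions are costly, it is natural to let only confident devices speak.

Seif, Nie, Goldsmith and Poor [1] formalized this setting through *feature differential privacy* (DP). Their feature-aware schemes select devices by a noisy Shannon entropy of the local prediction, either through a local threshold or through sorting at a server. They also consider min-entropy, and find that the two scores behave similarly on their data. They prove privacy guarantees and a lower bound on accuracy. This leaves open which score, features and weights are best, whether server coordination helps, and what accuracy is possible at all.

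### A. More Related Works

Yilmaz et al. [2] compare private over-the-air belief averaging and majority voting experimentally, and they center the transmitted vectors. Chen, Letaief and Huang [3] analyze average pooling under a Gaussian mixture model. Both works study specified encoders.

In distributed detection, likelihood-ratio censoring is due to Rago, Willett and Bar-Shalom [4], and Tsitsiklis [5] used convexity to identify optimal quantizers. Type-based multiple access attains centralized error exponents when the network grows and channel noise becomes negligible [6]. Bounded analog transmissions have been compared by their deflection coefficients [7]. Gastpar [8] proved that uncoded transmission is optimal for a Gaussian estimation problem.

For two hypotheses and a trusted curator, Canonne et al. [9] showed that a clamped likelihood-ratio test has optimal sample complexity up to constants. Chen, Pasupathy and Awan [10] attain the non-private asymptotic efficiency under Gaussian DP. Our sharp constant also holds when privacy noise dominates, for any number of classes, and under a selection budget.

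### B. Contributions

1. For balanced, conditionally independent views at high privacy and small error, we determine the optimal performance of score-based schemes (Theorem 1). A local collision-entropy threshold with explicit features and weights attains it.
2. In the same regime, we show that Shannon entropy and min-entropy thresholds can lose factors polynomial in $L$ (Corollary 1).
3. For unbalanced views that are independent given a finite latent state, we identify the form of an optimal local scheme up to an additive $n\mu^2/2$ in accuracy (Theorem 2).

The main difficulty is the converse. The pooled signal is not Gaussian, its dimension is unrestricted, and a classifier may exploit its higher moments. We handle this with a dimension-free testing inequality that remains sharp in the tails (Lemma 2). We combine it with an average over hypotheses, in the spirit of [11], and with the list-decoding argument of Shannon, Gallager and Berlekamp [12].

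### C. Paper Organization

Section II gives the model, and Section III presents the scheme and the main theorem. Section IV treats other entropy scores, and Section V treats general views. Section VI concludes. Proofs are in the appendices.

**Notation:** Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm of a vector or tensor. The standard normal distribution function is $\Phi$, and $\mathbf e_l$ is a coordinate vector. We write $m=L-1$, $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^T/L$ and $x_+=\max\{x,0\}$.

## II. System Model & Problem Statement

### A. Communication Channel Model

There are $K$ devices, of which a random set $\mathcal K$ transmits. The fading coefficients $h_k$ are fixed and known. After division by the noise standard deviation $\sigma$, the server receives
$$\mathbf y=\sum_{k\in\mathcal K}\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\mathbf I_r).$$
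Here $\mathbf x_k$ is the normalized received signal of device $k$, and $\mathbf x_k=0$ for a silent device. The number $r$ of channel uses is arbitrary. For given $n>0$ and $\mu_k>0$, we require
$$\mathbb E|\mathcal K|\le n,\qquad \|\mathbf x_k\|\le\mu_k, \tag{1}$$
and we put $\mu=\max_k\mu_k$.

Lemma 1 shows that, for local schemes, the amplitude constraint is exactly a privacy constraint. A peak energy limit $P_k$ is included by lowering $\mu_k$ to $h_k\sqrt{P_k}/\sigma$ if necessary.

### B. Distributed Inference Model

The label $\theta$ is uniform on $\{1,\dots,L\}$, with $L\ge2$. Device $k$ has a view $O_k$ in a standard Borel space. The views are independent given $\theta$. Their laws are known and may differ across devices.

Let $\mathbf p_k$ be the posterior of $\theta$ given $O_k$, and let $\mathbf g_k=\mathbf p_k-\mathbf 1/L$. The collision entropy is $H_2(\mathbf p_k)=-\log\|\mathbf p_k\|^2$. Define the *confidence* $a_k\in[0,1]$ by
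$$a_k^2=\frac Lm\|\mathbf g_k\|^2=\frac{Le^{-H_2(\mathbf p_k)}-1}{L-1}.$$
A *score* $S_k$ is a function of $O_k$ that determines $a_k$. The main example is the sorted vector $\mathbf p_k$, which determines all of its Rényi entropies.

**Definition 1 (Balanced views).** The views are balanced with respect to the scores if, for every $k$,
$$\mathbb E[\mathbf g_k\mid S_k]=0,\qquad \mathbb E[\mathbf g_k\mathbf g_k^T\mid S_k]=\frac{a_k^2}{L}\boldsymbol\Pi. \tag{2}$$

Equivalently, $S_k$ is independent of $\theta$, and the soft confusion matrix $\mathbb E[p_{k,j}\mid\theta=l,S_k]$ has equal off-diagonal entries. This holds for the sorted posterior whenever the law of $\mathbf p_k$ is invariant under relabeling. Examples are symmetric label noise, occlusions, and orthogonal class means of equal norm in white Gaussian noise, each with a random quality level.

**Definition 2 (Schemes).** Both of the following classes obey (1).

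- In a *local* scheme, each device uses its own view and independent randomness to decide whether and what to send. The classifier sees $\mathbf y$.
- In a *score-based* scheme, $\mathcal K$ is any function of $S=(S_1,\dots,S_K)$ and an independent random seed $\Gamma$. The signal $\mathbf x_k$ is any function of $(O_k,S,\Gamma)$. The classifier sees $(\mathbf y,S,\Gamma)$.

The second class contains both selection rules of [1]. It also lets the server see the exact scores at no privacy cost.

## III. Main Results & Discussions

### A. Proposed Transmission Scheme

Define
$$J(a,t)=\max_{0\le x\le t}\Big(2xa-\frac{x^2}m\Big)=\begin{cases}ma^2,&ma\le t,\\ 2ta-t^2/m,&ma>t.\end{cases}$$
For $\beta\ge0$, let
$$F(\beta)=\max_{\pi}\sum_k\mathbb E\big[\pi_k(S_k)J(a_k,\beta\mu_k)\big],$$
where $0\le\pi_k\le1$ and $\sum_k\mathbb E\pi_k\le n$. By the Neyman–Pearson lemma, a maximizer compares $J(a_k,\beta\mu_k)$ with a common threshold $\tau_\beta\ge0$, with randomization at ties, and
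$$F(\beta)=\tau_\beta n+\sum_k\mathbb E\big(J(a_k,\beta\mu_k)-\tau_\beta\big)_+ . \tag{3}$$
The *effective energy* of the network is
$$\mathcal E=\frac Lm\max_{\beta\ge0}\big\{F(\beta)-\beta^2\big\}. \tag{4}$$
The maximum exists because $F$ is continuous and $F(\beta)\le2\beta\mu n$. When $\mathcal E>0$, fix a maximizer $\beta>0$ offline. The scheme has three steps.

(1) **Local device selection.** Device $k$ transmits with the optimal probability $\pi_k(S_k)$, and stays silent if $a_k=0$. Since $J$ increases in $a$, this is a threshold on $H_2(\mathbf p_k)$. The threshold depends on the device only through $\mu_k$.

(2) **Feature encoding.** A selected device sends
$$\mathbf x_k=w_k\frac{\mathbf g_k}{\|\mathbf g_k\|},\qquad w_k=\min\Big\{\mu_k,\frac{ma_k}{\beta}\Big\}.$$

(3) **Inference at the server.** The server outputs the index of the largest coordinate of $\mathbf y\in\mathbb R^L$.

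This scheme is both local and score-based.

### B. Feature Differential Privacy Analysis

**Privacy Threat Model:** The adversary observes $\mathbf y$, and the noise $\mathbf z$ is trusted, as in [13]. Privacy must hold even if other devices drop out. We use the removal neighbors of [1] with the Gaussian DP criterion of [14].

**Definition 3.** A local scheme gives device $k$ *$\mu_k$-Gaussian feature DP* if, for all fixed views, every set of other devices that are switched on, and every event $E$,
$$\big|\Phi^{-1}(\Pr(\mathbf y\in E))-\Phi^{-1}(\Pr(\mathbf y_{-k}\in E))\big|\le\mu_k .$$
Here $\mathbf y_{-k}$ is the output without device $k$, and equal probabilities count as satisfying the inequality.

**Lemma 1 (Privacy Guarantee).** *A local scheme gives device $k$ $\mu_k$-Gaussian feature DP if and only if, for every view, $\|\mathbf x_k\|\le\mu_k$ almost surely.*

By the classical Gaussian mechanism [15, Theorem A.1], such a scheme is also $(\epsilon_k,\delta)$-feature DP whenever $\epsilon_k=\mu_k\sqrt{2\log(1.25/\delta)}<1$.

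**Remark 1.** Our selection step adds no noise to the score and has no separate privacy cost, because $\mathbf z$ does not depend on who transmits. In [1], the participants supply the noise. Our converse still applies to schemes that inject Gaussian noise, provided the total variance is always at least $\sigma^2$: a classifier that knows $\mathcal K$ can add the excess itself.

### C. Optimal Classification Accuracy

Define
$$\mathcal E^*(L,\eta)=\begin{cases}2\big(\sqrt{\log L}+\sqrt{\log(1/\eta)}\big)^2,&\eta\ge1/L,\\[2pt] 4\log(L/\eta),&\eta\le1/L.\end{cases}$$

**Theorem 1 (Sharp Threshold).** *For every $\kappa\in(0,1)$ there is $c>0$, depending only on $\kappa$, with the following property. Suppose that the views are conditionally independent and balanced, that $\eta\le c$, and that $\mu^2\log(L/\eta)\le c$.*

*(a) If $\mathcal E\ge(1+\kappa)\mathcal E^*(L,\eta)$, the proposed scheme has error probability at most $\eta$.*

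*(b) If $\mathcal E\le(1-\kappa)\mathcal E^*(L,\eta)$, every score-based scheme has error probability greater than $\eta$.*

**Remark 2.** To first order, $\mathcal E^*$ is the energy needed to send one of $L$ orthogonal signals with error $\eta$ [16, Section 8.2]. The network therefore behaves like one transmitter that knows the label and has energy $\mathcal E$. To this order, nothing is gained from server-based sorting, longer features or a more elaborate classifier. When $n=K$, every local scheme is score-based, so (b) covers all local schemes that satisfy Definition 3.

**Remark 3.** Suppose that $a_k=a$ and $\mu_k=\mu$ for all $k$, and that $n\le K$. Then
$$\mathcal E=\frac{Ln^2\mu^2a^2}{L-1+n\mu^2}.$$
Privacy noise dominates when $n\mu^2\ll L$, and the randomness of the views dominates when $n\mu^2\gg L$. Theorem 1 covers both cases and the transition between them.

**Remark 4.** In terms of $(\epsilon,\delta)$, the high-privacy condition is $\epsilon^2\log(L/\eta)\le2c\log(1.25/\delta)$. A sufficiently small constant $\epsilon$ meets it whenever $\delta\le\eta/L$.

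## IV. Feature-Aware Transmission with Other Entropy Scores

A poor selection score cannot be repaired by a better encoder or classifier.

**Corollary 1.** *Fix $L\ge3$, let all $\mu_k=\mu$, and let $\eta\to0$ with $\mu^2\log(1/\eta)\to0$. For each of Shannon entropy and min-entropy, there is a balanced model with identically distributed views for which the following holds when $K$ is large enough. Every score-based scheme that selects by a common threshold on that entropy and has error at most $\eta$ needs at least*
$$(1-o(1))\frac{\sqrt{L-1}}{3\log L}\quad\text{(Shannon)},\qquad (1-o(1))\frac{L-1}{2}\quad\text{(min-entropy)}$$
*times a budget $n$ that suffices for the proposed scheme.*

In these models, Shannon entropy prefers a view that rules out half the classes to a more useful view that favors one class. Min-entropy prefers a view that slightly favors one class to a more useful view that rules out one class.

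## V. Feature-Aware Transmission for General Views

We now drop balance and allow correlation. The target has a latent state $\omega$ in a finite set $\Omega$, with an arbitrary prior. The label is a function of $\omega$, and the views are independent given $\omega$. For example, $\omega$ may specify an object and its pose.

An *embedding scheme* consists of vectors $\mathbf q_\omega\in\mathbb R^{|\Omega|-1}$ and a threshold $\tau\ge0$. Device $k$ computes $\mathbf v_k=\mathbb E[\mathbf q_\omega\mid O_k]$. It sends $\mu_k\mathbf v_k/\|\mathbf v_k\|$ if $\mu_k\|\mathbf v_k\|>\tau$. It is silent if $\mu_k\|\mathbf v_k\|<\tau$ or $\mathbf v_k=0$. Ties are resolved with probabilities that may depend on the view.

**Theorem 2 (Structure of Optimal Local Schemes).** *In this model, for every local scheme satisfying (1) and every $\kappa>0$, some embedding scheme satisfying (1), with a suitable classifier, has accuracy at most $n\mu^2/2+\kappa$ below that of the given scheme.*

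**Remark 5.** The competing scheme may select on the entire view. The loss does not depend on $K$, $|\Omega|$ or the feature dimension, but the bound is informative only when $n\mu^2$ is small. The score $\|\mathbf v_k\|^2$ is a quadratic form of the local posterior. For the simplex embedding $\mathbf q_l=\boldsymbol\Pi\mathbf e_l$, it is the collision score of Section III.

## VI. Conclusions & Future Work

For balanced views at high privacy and small error, the single quantity (4) determines the best performance of score-based schemes, and a local collision-entropy threshold attains it. Quadratic scores remain nearly optimal for general views when $n\mu^2$ is small.

Sharp thresholds remain open for unbalanced views with large $n\mu^2$, for selection rules that use more than the scores, and at moderate privacy levels. Our proof also does not give a numerical value for $c$.

## Appendix A: Proof of Lemma 1

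Fix $\mathbf x$ with $\|\mathbf x\|\le\mu_k$. By the Neyman–Pearson lemma, a randomized test that accepts $\mathbf z$ with probability $p$ accepts $\mathbf x+\mathbf z$ with probability between $\Phi(\Phi^{-1}(p)-\mu_k)$ and $\Phi(\Phi^{-1}(p)+\mu_k)$. These bounds survive averaging over $\mathbf x$. Adding the other signals can be absorbed into the test. This proves sufficiency.

Conversely, suppose that $\Pr(\|\mathbf x_k\|>\mu_k)>0$ for some view. Then $p=\Pr(\langle\mathbf e,\mathbf x_k\rangle\ge b)>0$ for some unit vector $\mathbf e$ and some $b>\mu_k$. Switch off all other devices and consider the event $\langle\mathbf e,\mathbf y\rangle>t$. Privacy requires $p\,\Phi(b-t)\le\Phi(\mu_k-t)$, which fails for large $t$. ∎

## Appendix B: Proof of Theorem 1(a)

Here $o(1)$ tends to zero with $c$, uniformly in all other parameters. Set $w_k=0$ for silent devices, and put
$$D=\sum_k\mathbb E[w_ka_k],\qquad N=1+\frac1m\sum_k\mathbb E w_k^2 .$$
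By (4), $(m/L)\mathcal E=2\beta D-\beta^2N\le D^2/N$. Hence $\Delta=D\sqrt{L/m}$ satisfies
$$\frac{N+\mu D}{\Delta^2}\le\frac1{\mathcal E}+\frac{\mu}{\sqrt{\mathcal E}}\le\frac{1+o(1)}{(1+\kappa)\mathcal E^*(L,\eta)}. \tag{5}$$

Given $\theta=l$, the view $O_k$ has density $1+Lg_{k,l}$ with respect to its marginal law. So (2) gives $\mathbb E_l\mathbf y=\Delta\boldsymbol\Pi\mathbf e_l$. For any vector $\boldsymbol\zeta$, (2) and Cauchy–Schwarz give, conditionally on $(S_k,w_k)$,
$$\mathbb E\langle\boldsymbol\zeta,\mathbf x_k\rangle^2\le\frac{w_k^2}m\|\boldsymbol\zeta\|^2,\qquad L\,\mathbb E\big[\langle\boldsymbol\zeta,\mathbf x_k\rangle^2|g_{k,l}|\big]\le\mu w_ka_k\|\boldsymbol\zeta\|^2 .$$
If $|X|\le b$, then $\log\mathbb Ee^X\le\mathbb EX+e^b\mathbb EX^2/2$. Therefore
$$\log\mathbb E_l\,e^{\langle\boldsymbol\zeta,\mathbf y-\mathbb E_l\mathbf y\rangle}\le\tfrac12\|\boldsymbol\zeta\|^2e^{\mu\|\boldsymbol\zeta\|}(N+\mu D).$$

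Put $\eta'=\eta/2$, $\mathcal E'=\mathcal E^*(L,\eta')$, $v=e^{\mu\sqrt{\mathcal E'}}(N+\mu D)\ge1$ and $\tilde{\mathbf y}=(\mathbf y-\mathbb E_l\mathbf y)/\sqrt v$. For unit vectors $\mathbf e$ and $0\le s\le\sqrt{\mathcal E'}$, the Chernoff bound gives
$$\Pr\nolimits_l(\langle\mathbf e,\tilde{\mathbf y}\rangle\ge s)\le e^{-s^2/2}. \tag{6}$$
Since $\mathcal E'=(1+o(1))\mathcal E^*(L,\eta)$, (5) yields $\Delta^2/v\ge\mathcal E'$ for small $c$. An error thus requires $\tilde y_j-\tilde y_l\ge\sqrt{\mathcal E'}$ for some $j\ne l$.

If $\eta'\le1/L$, then (6) bounds the error by $Le^{-\mathcal E'/4}=\eta'$.

Otherwise let $s=\sqrt{2\log(1/\eta')}$ and $t=\sqrt{2\log L}$, so that $s\le t$ and $s+t=\sqrt{\mathcal E'}$. The event $\tilde y_l<-s$ has probability at most $\eta'$. Outside it, an error in favor of $j$ implies
$$t\tilde y_j-s\tilde y_l=t(\tilde y_j-\tilde y_l)+(t-s)\tilde y_l\ge s^2+t^2 .$$
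By (6), this has probability at most $\eta'/L$. The total error is at most $2\eta'=\eta$. ∎

## Appendix C: Proof of Theorem 1(b)

### A. A testing inequality for pooled signals

Let the views be independent, with laws $P_k$ under hypothesis $P$ and $Q_k$ under hypothesis $Q$. Let $\mathbf y=\sum_k\mathbf x_k(O_k)+\mathbf z$ with $\|\mathbf x_k\|\le\mu_k\le\mu$, and put $\nu_k=P_k-Q_k$.

Fix $\iota\in(0,1/2]$ and numbers $c_k\in[0,1]$. Whenever $c_k<1$, assume that $P_k$ and $Q_k$ have densities in $[1-\iota,1+\iota]$ with respect to a probability measure $\bar P_k$. Define
$$d^2=\sum_{k:c_k<1}(1-c_k)^2\int\Big(\frac{d\nu_k}{d\bar P_k}\Big)^2d\bar P_k+\Big\|\sum_kc_k\int\mathbf x_k\,d\nu_k\Big\|^2,$$
$$T=\sum_kc_k\mu_kM_k,\qquad M_k=\sum_{i\ge1}2^{-i}\Big\|\int(\mathbf x_k/\mu_k)^{\otimes i}d\nu_k\Big\|.$$

**Lemma 2.** *Suppose that $P(\mathbf y\notin E)\le e^{-s^2/2}$ and $Q(\mathbf y\in E)\le e^{-t^2/2}$, where $\sqrt2\le s,t\le1/(6\mu)$. Then*
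$$(1-\iota-22\mu T)(s+t)\le3+d/\sqrt{1-\iota}.$$

*Proof.* We use two standard facts.

- *Hypercontractivity* [17, Chapter 5]. A variable $f$ in the $j$th Wiener chaos satisfies $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $q\ge2$.
- *Bernstein's bound* [18, Chapter 2]. Let $W$ be a sum of independent centered variables, each Gaussian or bounded by $b$, with total variance at most $V$. Then $\log\mathbb Ee^{\lambda W}\le\lambda^2V/(2-2b|\lambda|/3)$ for $|\lambda|<3/b$.

For any event $A$, Jensen's inequality gives $e^{\lambda\mathbb E[W\mid A]}\le\mathbb Ee^{\lambda W}/\Pr(A)$. Optimizing over $\lambda$ yields
$$|\mathbb E[W\mid A]|\le\sqrt V\,u+bu^2/6\qquad\text{if }\Pr(A)=e^{-u^2/2}. \tag{7}$$

For $\alpha\in[0,1]$, give view $k$ the law $Q_k+\alpha\nu_k$, and let $G(\alpha)=\Pr_\alpha(\mathbf y\in E)$. Then
$$G'(\alpha)=\sum_k\int\Pr\nolimits_\alpha(\mathbf y\in E\mid O_k=o)\,\nu_k(do).$$
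We express the $k$th term in two ways.

First, if $c_k<1$, it equals $\mathbb E_\alpha[1_E\xi_k]$, where $\xi_k=d\nu_k/d(Q_k+\alpha\nu_k)$ is evaluated at $O_k$. This variable is centered and bounded by $4\iota$. Its variance is at most $(1-\iota)^{-1}\int(d\nu_k/d\bar P_k)^2d\bar P_k$.

Second, let $\mathbf h(o)=\mathbf x_k(o)-\mathbf x_k(O_k)$. Shifting $\mathbf z$ by $\mathbf h(o)$ shows that the term equals
$$\mathbb E_\alpha\Big[1_E\int e^{\langle\mathbf h(o),\mathbf z\rangle-\|\mathbf h(o)\|^2/2}\,\nu_k(do)\Big].$$
Condition on $O_k$ and expand the inner integral in Wiener chaos. The component of degree $j$ has $L^2$ norm $\|\int\mathbf h^{\otimes j}d\nu_k\|/\sqrt{j!}$. Since $\nu_k$ has total mass zero, the constant component vanishes and the linear component is $\langle\int\mathbf x_kd\nu_k,\mathbf z\rangle$. Call the remainder $R_k$; it is centered. Expanding the tensor power gives
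$$\Big\|\int\mathbf h^{\otimes j}d\nu_k\Big\|\le\mu_k^j\sum_{i=1}^j\binom ji2^iM_k\le(3\mu_k)^jM_k .$$
For $2\le q\le1/(6\mu)^2$, hypercontractivity therefore gives
$$\|R_k\|_{L^q}\le M_k\sum_{j\ge2}\frac{(3\mu_k\sqrt q)^j}{\sqrt{j!}}\le13q\mu_k^2M_k .$$

Combine the two expressions with weights $1-c_k$ and $c_k$. This gives $G'=\mathbb E_\alpha[1_E(W+R)]$, where
$$W=\sum_{k:c_k<1}(1-c_k)\xi_k+\Big\langle\sum_kc_k\int\mathbf x_kd\nu_k,\mathbf z\Big\rangle,\qquad R=\sum_kc_kR_k .$$
The variable $W$ satisfies (7) with $V=d^2/(1-\iota)$ and $b=4\iota$. Also, $\|R\|_{L^q}\le13q\mu T$.

Write $G=e^{-u^2/2}$, and suppose that $\sqrt2\le u\le\max\{s,t\}$. Hölder's inequality with $q=u^2$ gives
$$\mathbb E_\alpha[1_E|R|]\le G^{1-1/q}\|R\|_{L^q}\le22Gu^2\mu T.$$
Hence
$$|u'|=\frac{|G'|}{Gu}\le\sqrt V+(\iota+22\mu T)(s+t). \tag{8}$$
Since $W+R$ is centered, the same bound holds when $u$ is defined by $1-G=e^{-u^2/2}$.

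As $\alpha$ runs from $0$ to $1$, $G$ crosses both $[e^{-t^2/2},1/e]$ and $[1-1/e,1-e^{-s^2/2}]$. It does so during disjoint intervals of $\alpha$, on which the respective variables $u$ change by $t-\sqrt2$ and $s-\sqrt2$. So $s+t-2\sqrt2$ is at most the right side of (8). ∎

### B. Fixing the selected devices

Suppose that (b) fails for some $\kappa$. Put $\Lambda=\log(L/\eta)$. Then there is a sequence of instances and schemes with
$$\eta\to0,\qquad\mu^2\Lambda\to0,\qquad\mathcal E\le(1-\kappa)\mathcal E^*,\qquad\text{error}\le\eta .$$
All asymptotics refer to this sequence. Note that $\Lambda\to\infty$ and $2\Lambda\le\mathcal E^*\le4\Lambda$.

Fix $\rho\le\kappa/30$ with $1/\rho$ an integer, and put $A^2=(m/L)(1-\kappa)\mathcal E^*$. By (4), $F(\beta)\le A^2+\beta^2$ for every $\beta$. Define $J_{\mathcal K}(\beta)=\sum_{k\in\mathcal K}J(a_k,\beta\mu_k)$. Then
$$J_{\mathcal K}(\beta)\le\tau_\beta|\mathcal K|+\sum_k\big(J(a_k,\beta\mu_k)-\tau_\beta\big)_+ .$$

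By (2) and conditional independence, $\theta,S_1,\dots,S_K$ are mutually independent. For $\beta\le2A$, the last sum therefore has independent terms in $[0,4A\mu]$. Its mean is at most $5A^2$ by (3), so its variance is $o(A^2)$. It exceeds its mean by $\rho A^2$ with probability $o(1)$. By Markov's inequality, $|\mathcal K|\le(1+\rho)n$ with probability at least $\rho/2$. Thus, with probability at least $\rho/3$,
$$J_{\mathcal K}(\beta)\le(1+\rho)F(\beta)+\rho A^2\le\beta^2+(1+6\rho)A^2$$
at all grid points $\beta^2\in\{\rho A^2,2\rho A^2,\dots,4A^2\}$.

The function $J_{\mathcal K}$ is nondecreasing and concave, and it vanishes at zero. For $\beta\le2A$, round $\beta$ up to the grid. For $\beta=2xA$ with $x\ge1$, use $J_{\mathcal K}(\beta)\le x(5+6\rho)A^2$. On the same event, we obtain
$$\max_{\beta\ge0}\{J_{\mathcal K}(\beta)-\beta^2\}\le(1+7\rho)A^2. \tag{9}$$

Fix a value of $(S,\Gamma)$ that satisfies (9) and has conditional error at most $3\eta/\rho$. Discard the unselected devices. The label is still uniform, and the $a_k$ are now constants. Let $\bar P_k$ be the law of $O_k$ given its score. Under label $l$, the views are independent with laws $(1+Lg_{k,l})\bar P_k$. We call $\bigotimes_k\bar P_k$ the *reference law*.

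### C. Choosing the coefficients

Some $a_k$ is positive, since otherwise the error is at least $1/2$. So the maximizer $\beta$ in (9) is positive. Put $c_k=(1-\beta\mu_k/(ma_k))_+$, with $c_k=0$ if $a_k=0$. Stationarity and the formula for $J$ give
$$\beta=\sum_kc_k\mu_ka_k,\qquad J_{\mathcal K}(\beta)-\beta^2=\sum_k(1-c_k)^2ma_k^2+\beta^2 .$$
In particular, $\beta=O(\sqrt\Lambda)$, and $\iota:=\sqrt{\beta\mu}\to0$.

If $ma_k>\iota$, then $c_k\ge1-\iota$. Raise each such $c_k$ to $1$. Every device that still has $c_k<1$ satisfies $|Lg_{k,l}|\le ma_k\le\iota$, as Lemma 2 requires. With the new coefficients, define
$$U=\sum_k(1-c_k)^2ma_k^2,\qquad B=\sum_kc_k\mu_ka_k\le\frac\beta{1-\iota}.$$
By (9), eventually $U+B^2\le(1+8\rho)A^2$. Our choice of $\rho$ then gives
$$(1+\rho)^2\frac Lm(U+B^2)\le\mathcal E_1:=(1-\kappa/2)\mathcal E^*. \tag{10}$$
Along the sequence, Lemma 2 reads
$$s+t\le d+o(\sqrt\Lambda)\qquad\text{whenever }s,t\ge\sqrt2\text{ and }s,t,T=O(\sqrt\Lambda). \tag{11}$$

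By (2), the Gram matrix of $g_{k,1},\dots,g_{k,L}$ in $L^2(\bar P_k)$ has operator norm $a_k^2/L$. So every Hilbert-space-valued function $\Psi$ with $\|\Psi\|\le1$ satisfies
$$\frac1L\sum_l\Big\|\int\Psi\,Lg_{k,l}\,d\bar P_k\Big\|^2\le a_k^2 . \tag{12}$$
Let $\mathbf b_l=\sum_kc_k\int\mathbf x_kLg_{k,l}\,d\bar P_k$. Let $T_l$ be the value of $T$ for testing label $l$ against the reference law. Apply (12) to each tensor power of $\mathbf x_k/\mu_k$, and then use Minkowski's inequality. This gives
$$\frac1L\sum_l\|\mathbf b_l\|^2\le B^2,\qquad\frac1L\sum_lT_l^2\le B^2. \tag{13}$$
Using (2), the parameters of Lemma 2 are as follows.

- For $l$ against the reference law, $d^2=U+\|\mathbf b_l\|^2$ and $T=T_l$.
- For $l$ against $l'\ne l$, $d^2=(2L/m)U+\|\mathbf b_l-\mathbf b_{l'}\|^2$ and $T\le T_l+T_{l'}$.

### D. The three regimes

Let $e_l$ be the error probability under label $l$. Its average over $l$ is at most $3\eta/\rho$. Pass to a subsequence along which $\log L/\Lambda\to\lambda\in[0,1]$. We will use the fact that, among $j$ vectors, the mean squared distance between distinct ones is at most $2j/(j-1)$ times the mean squared norm.

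**Case 1: $\lambda=0$.** Eventually $\mathcal E^*=4\Lambda$, and every $e_l\le3L\eta/\rho=e^{-\Lambda+o(\Lambda)}$. By (10) and (13), the average of $d^2+\rho(T_l^2+T_{l'}^2)$ over distinct pairs is at most $2\mathcal E_1$. Choose a pair at or below the average, and apply (11) to the event that the classifier outputs $l$. We obtain
$$8\Lambda\le2\mathcal E_1+o(\Lambda)=8(1-\kappa/2)\Lambda+o(\Lambda),$$
a contradiction.

In the remaining cases, $L\to\infty$. Put $\eta_1=12\eta/\rho^2$, and let $\mathcal G$ be the set of labels with
$$\|\mathbf b_l\|^2+\rho T_l^2\le(1+\rho)^2B^2\quad\text{and}\quad e_l\le\eta_1 .$$
By Markov's inequality, the first condition holds for a fraction at least $\rho/2$ of the labels, and the second fails for a fraction at most $\rho/4$. Thus $|\mathcal G|\ge\rho L/4$. Each $l\in\mathcal G$ has $U+\|\mathbf b_l\|^2\le\mathcal E_1$ and $T_l=O(\sqrt\Lambda)$.

**Case 2: $\lambda\ge1/2$.** Under the reference law, some $l\in\mathcal G$ is output with probability at most $4/(\rho L)$. Apply (11) with $s=\sqrt{2\log(1/\eta_1)}$ and $t=\sqrt{2\log(\rho L/4)}$. Here $s+t=\sqrt{\mathcal E^*}+o(\sqrt\Lambda)$, while $d\le\sqrt{\mathcal E_1}$. This is a contradiction.

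**Case 3: $0<\lambda<1/2$.** Eventually $\mathcal E^*=4\Lambda$. We adapt the argument of [12], splitting the set of devices instead of the code block.

Put $\gamma_1=2\lambda$ and $\gamma_2=1-2\lambda$. Assign each device independently to group $i$ with probability $\gamma_i$. Let $U_i$ and $\mathbf b_l^{(i)}$ be the sums over group $i$. Each term of $U$ is at most $1$, so $\operatorname{Var}U_i\le U$. By (12),
$$\mathbb E\,\frac1L\sum_l\|\mathbf b_l^{(i)}-\gamma_i\mathbf b_l\|^2\le\sum_kc_k^2\mu_k^2a_k^2\le\mu B=o(1).$$
We can therefore fix a split in which $U_i=\gamma_iU+O(\sqrt\Lambda)$, and $\|\mathbf b_l^{(i)}-\gamma_i\mathbf b_l\|\le1$ for all but $o(L)$ labels. Delete the exceptions from $\mathcal G$. Then $|\mathcal G|\ge\rho L/5$, and
$$U_i+\|\mathbf b_l^{(i)}\|^2/\gamma_i\le\gamma_i\mathcal E_1+o(\Lambda)\qquad(l\in\mathcal G,\ i=1,2). \tag{14}$$

Write $\mathbf y=\mathbf y_1+\mathbf y_2$, where $\mathbf y_i$ is the signal of group $i$ plus independent $\mathcal N(0,\gamma_i\mathbf I)$ noise. The two parts are independent given the label. Inequality (11) applies to $\mathbf y_i/\sqrt{\gamma_i}$, with signals and amplitude bounds divided by the constant $\sqrt{\gamma_i}$.

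Let $\mathcal L(\mathbf y_1)$ be the list of labels $l\in\mathcal G$ for which the error, conditional on $\theta=l$ and on $\mathbf y_1$, is at most $e^{-\gamma_2\Lambda}$. We claim that eventually $|\mathcal L(\mathbf y_1)|\le1/\rho$ for every $\mathbf y_1$.

Otherwise, take $1+1/\rho$ labels from the list. By (14) and the distance bound above, two of them have, in group 2,
$$d^2\le2(1+\rho)\gamma_2\mathcal E_1+o(\Lambda)=8(1+\rho)(1-\kappa/2)\gamma_2\Lambda+o(\Lambda).$$
With $\mathbf y_1$ fixed, the classifier distinguishes these two labels from $\mathbf y_2$ with both errors at most $e^{-\gamma_2\Lambda}$. So (11) gives $d^2\ge8\gamma_2\Lambda-o(\Lambda)$. Both estimates are uniform in $\mathbf y_1$, and $(1+\rho)(1-\kappa/2)<1$. This proves the claim.

It follows that, under the reference law, some $l\in\mathcal G$ belongs to the list with probability at most $5/(\rho^2L)=e^{-\lambda\Lambda+o(\Lambda)}$. Under label $l$, Markov's inequality gives
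$$\Pr\nolimits_l\big(l\notin\mathcal L(\mathbf y_1)\big)\le\eta_1e^{\gamma_2\Lambda}=e^{-\lambda\Lambda+o(\Lambda)} .$$
Apply (11) and (14) to this test in group 1. We obtain
$$8\lambda\Lambda\le\gamma_1\mathcal E_1+o(\Lambda)=8\lambda(1-\kappa/2)\Lambda+o(\Lambda),$$
a contradiction. ∎

## Appendix D: Proof of Corollary 1

Take two probability vectors $\mathbf p^A$ and $\mathbf p^B$, with confidences $a_A,a_B>0$, such that $\mathbf p^B$ has the smaller entropy. A view consists of a uniformly chosen type, $A$ or $B$, and a uniformly random permutation $\mathbf p$ of the corresponding vector. Given $\theta=l$, reweight this law by $Lp_l$. The posterior is then $\mathbf p$, and the model is balanced with the type as score.

Put $n(a)=\sqrt{\mathcal E^*m/L}/(\mu a)$, and let $K\ge4\max\{n(a_A),n(a_B)\}$. For $n\le K/2$, selecting only type $A$ in (4) shows that
$$\mathcal E\ge\frac Lm\cdot\frac{(n\mu a_A)^2}{1+n\mu^2/m}.$$
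Since $n(a_A)\mu^2\to0$, Theorem 1(a) shows that a budget of $(1+o(1))n(a_A)$ suffices.

An entropy threshold with $n\le K/2$ selects only type $B$. Its error is unchanged if type $A$ views are made uninformative. In that modified model, $F(\beta)\le2\beta\mu a_Bn$, so $\mathcal E\le(L/m)(n\mu a_B)^2$. Theorem 1(b) forces $n\ge(1-o(1))n(a_B)$. The ratio of the budgets is thus at least $(1-o(1))a_A/a_B$.

Let $\mathbf p(s)=(1-s)\mathbf 1/L+s\mathbf e_1$, which has confidence $s$.

*Shannon entropy.* Take $\mathbf p^A=\mathbf p(1/(2\log L))$. By concavity, its entropy is at least $\log L-1/2$. Take $\mathbf p^B$ uniform on $\lfloor L/2\rfloor$ labels. Its entropy is at most $\log L-\log2$, and $a_B^2\le2/m$. Hence $a_A/a_B\ge\sqrt m/(3\log L)$.

*Min-entropy.* Take $\mathbf p^A$ uniform on $m$ labels, so that $a_A=1/m$. Take $\mathbf p^B=\mathbf p(2/m^2)$. Its largest entry is $(m+2)/(mL)>1/m$, and $a_A/a_B=m/2$. ∎

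## Appendix E: Proof of Theorem 2

**Reduction to conditional means.** Let $f$ take values in $[0,1]$. The second derivative of $\mathbf x\mapsto\mathbb Ef(\mathbf x+\mathbf z)$ in a unit direction $\mathbf e$ is $\mathbb E[f(\mathbf x+\mathbf z)(\langle\mathbf e,\mathbf z\rangle^2-1)]$. Its absolute value is at most $\mathbb E(Z^2-1)_+=\sqrt{2/(\pi e)}<1/2$, where $Z$ is standard normal.

Given $\omega$, replace the signals one at a time by their conditional means. By Taylor's formula, step $k$ changes the success probability by at most $\mathbb E[\|\mathbf x_k\|^2\mid\omega]/4$. Let $\mathbf m_\omega=\mathbb E[\sum_k\mathbf x_k\mid\omega]$. For every local scheme and every classifier, the accuracy on $\mathbf y$ is therefore within $n\mu^2/4$ of the accuracy on $\mathbf m_\omega+\mathbf z$.

Now let $\mathbf g_k\in\mathbb R^\Omega$ be the local posterior of $\omega$ minus its prior, and let $\mathbf M=\sum_k\mathbb E[\mathbf x_k\mathbf g_k^T]$. Column $\omega$ of $\mathbf M$ is $\Pr(\omega)(\mathbf m_\omega-\mathbb E\mathbf m_\omega)$. So the best accuracy on $\mathbf m_\omega+\mathbf z$ is a function $\operatorname{Acc}(\mathbf M^T\mathbf M)$, which is continuous under scaling.

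This function is also monotone in the semidefinite order. Indeed, if $\mathbf M'^T\mathbf M'\succeq\mathbf M^T\mathbf M$, then $\mathbf M=\mathbf Q\mathbf M'$ for a contraction $\mathbf Q$. The server can apply $\mathbf Q$ and add the missing noise.

**The achievable matrices.** Let $\mathcal V$ be the range of $\mathbf C=\sum_k\mathbb E[\mathbf g_k\mathbf g_k^T]$. It has dimension at most $|\Omega|-1$, and it contains each $\mathbf g_k$ almost surely. The case $\mathcal V=\{0\}$ is trivial.

Let $\mathcal M$ be the set of matrices $\mathbf M$ obtained with signals in $\mathcal V$, regarded as operators on $\mathcal V$. Its elements are $\sum_k\mathbb E[\boldsymbol\psi_k\mathbf g_k^T]$, where $\boldsymbol\psi_k$ and $\pi_k$ are functions of $O_k$ with
$$\|\boldsymbol\psi_k\|\le\mu_k\pi_k,\qquad0\le\pi_k\le1,\qquad\sum_k\mathbb E\pi_k\le n .$$
These functions form a convex, weakly compact subset of $L^2$, so $\mathcal M$ is convex and compact. Taking $\boldsymbol\psi_k=b\mathbf C^{-1}\mathbf g_k$ shows that $b\mathbf I\in\mathcal M$ for some $b>0$.

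By polar decomposition, we may apply a partial isometry to the given signals so that $\mathbf M\in\mathcal M$ is positive semidefinite, without changing $\mathbf M^T\mathbf M$. For $\gamma\in(0,1)$, put $\mathbf M_0=\gamma\mathbf M+(1-\gamma)b\mathbf I\in\mathcal M$. This operator is positive definite, and $\mathbf M_0^2\succeq\gamma^2\mathbf M^2$.

**Moving to the boundary.** Write $\mathbf B_s=(\mathbf B+\mathbf B^T)/2$. Maximize $\det(\mathbf B_s-\gamma\mathbf I)$ subject to $\mathbf B\mathbf M_0\in\mathcal M$ and $\mathbf B_s\succeq\gamma\mathbf I$. The maximum is positive, because $\mathbf B=\mathbf I$ is feasible. At a maximizer, put
$$\mathbf M'=\mathbf B\mathbf M_0,\qquad\mathbf Y=(\mathbf B_s-\gamma\mathbf I)^{-1}\mathbf M_0^{-1}.$$
Since $\|\mathbf B\mathbf v\|\ge\gamma\|\mathbf v\|$ for all $\mathbf v\in\mathcal V$, we have $\mathbf M'^T\mathbf M'\succeq\gamma^4\mathbf M^2$.

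The semidefinite constraint is inactive at the maximizer. The first-order condition for $\log\det$ therefore says that any scheme realizing $\mathbf M'$ maximizes
$$\sum_k\mathbb E\langle\boldsymbol\psi_k,\mathbf Y\mathbf g_k\rangle$$
over all feasible $(\boldsymbol\psi,\pi)$. As $\mathbf Y$ is invertible on $\mathcal V$, this forces $\boldsymbol\psi_k=\mu_k\pi_k\mathbf Y\mathbf g_k/\|\mathbf Y\mathbf g_k\|$ almost surely on $\{\mathbf g_k\ne0\}$. By the Neyman–Pearson lemma, the $\pi_k$ compare $\mu_k\|\mathbf Y\mathbf g_k\|$ with a common threshold. Silencing the devices with $\mathbf g_k=0$ does not change $\mathbf M'$.

This is an embedding scheme. To obtain $\mathbf q_\omega$, subtract the prior from $\mathbf e_\omega$, project onto $\mathcal V$, and apply $\mathbf Y$; then $\mathbf v_k=\mathbf Y\mathbf g_k$. With the best classifier, its accuracy is at least $\operatorname{Acc}(\gamma^4\mathbf M^2)-n\mu^2/4$. The given scheme has accuracy at most $\operatorname{Acc}(\mathbf M^2)+n\mu^2/4$. Choosing $\gamma$ close enough to $1$ completes the proof. ∎
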